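\documentclass[runningheads,a4paper]{llncs}
\usepackage{amssymb,amsmath}
\usepackage{enumerate}
\newcommand{\E}{\mathrm{E}}

\begin{document}
\mainmatter

\title{On the Cost of Pile-Up in Localized Work Stealing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In localized work stealing, each of $P$ processors steals back its own work while any remains and afterward helps other owners. We ask how much the choice of whom to help matters. We let each processor own an arbitrary dag, with no dependencies between owners, and study the \textit{overhead}, the expected running time minus $T_1/P$. If helpers pick random victims, the overhead is $O(\sqrt{T_1T_\infty/P}+T_\infty)$. Both this bound and the bound $O(T_\infty P)$ are attained on unbalanced trees. If helpers pick the least helped of $d$ random owners, for fixed $d$, the worst-case overhead is $T_\infty\min\{P,T_\infty^{1/(d+1)}\}$ up to logarithmic factors. The case $d=1$ is the hashing variant of Suksompong, Leiserson, and Schardl. Capping the number of helpers gives overhead $O(T_\infty\lg P)$. For $T_\infty\ge P^{\Omega(1)}$, this is worst-case optimal among online rules that pick an owner and then a random processor working for it. Finally, on some balanced trees with equal tasks, hashing and capping are slower than random victims by a factor of $\Omega(\lg P/\lg\lg P)$.
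\end{abstract}

\section{Introduction}

Randomized work stealing executes a computation with work $T_1$ and span $T_\infty$ on $P$ processors in expected time $T_1/P+O(T_\infty)$, as shown by Blumofe and Leiserson \cite{BL} and, for general dags, by Arora et al.~\cite{ABP}. Since a random steal separates a task from its data, several authors have steered the scheduler toward locality, among them Acar et al.~\cite{ABB}. Deters et al.~\cite{DWXL} showed that a biased choice of victims preserves the time bound, provided that every victim keeps probability $\Omega(1/P)$.

The \textit{localized} algorithm of Suksompong, Leiserson, and Schardl \cite{SLS} gives up this proviso. A processor whose own work is unfinished steals only from the processors that hold this work. Such a steal is a \textit{steal-back}, and any other is a \textit{general steal}. When each processor owns a balanced binary tree of serial tasks, they bound the expected running time by $T_1/P+O(T_\infty\min\{P,T_\infty,M\})$, where $M$ is a ratio of task sizes. They obtain $T_1/P+O(T_\infty\lg P)$ by assuming that helpers are spread evenly over the owners. They also observe that an owner with many helpers tends to attract more. Against this \textit{pile-up} they propose \textit{hashing}, in which a thief first picks a random owner. They leave open the analysis of hashing and the extension to dags.

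We ask which owner a thief should help, and what the best possible choice can achieve. We allow each processor to own any dag, with no dependencies between owners, and call the expected running time minus $T_1/P$ the \textit{overhead}. It equals the expected number of steal attempts per processor. Our answer has four parts.

\begin{itemize}
\item The original algorithm has overhead $O(\sqrt{T_1T_\infty/P}+T_\infty)$. Its speedup is therefore $(1-o(1))P$ whenever $P\ll T_1/T_\infty$, whereas the scalability discussion in \cite{SLS} requires $P\ll\sqrt{T_1/T_\infty}$. On unbalanced trees the new bound is tight for $T_1/(PT_\infty)$ between $1$ and $\min\{P,T_\infty/\lg T_\infty\}^2$. In particular, the overhead can be $\Theta(T_\infty P)$.
\item Hashing reduces pile-up but leaves it polynomial. If a thief helps the least helped of $d$ random owners, for fixed $d\ge1$, the worst-case overhead is $T_\infty\min\{P,T_\infty^{1/(d+1)}\}$ up to factors logarithmic in $P$ and $T_\infty$. With enough processors, the exponent of $T_\infty$ is thus $2$ for the original algorithm, $3/2$ for hashing, and $4/3$ for two choices.
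\item A cap on the number of helpers gives overhead $O(T_\infty\lg P)$ with no assumption on their distribution. Every online rule that picks an owner, and then a random processor working for it, has overhead $\Omega(T_\infty\lg\min\{P,T_\infty\})$ on some unbalanced trees. Capping is therefore optimal among these rules when $T_\infty\ge P^{\Omega(1)}$.
\item In the balanced model of \cite{SLS}, even with all tasks of the same size, hashing and capping can increase the running time of the original algorithm by a factor of $\Omega(\lg P/\lg\lg P)$.
\end{itemize}

All the lower bounds hold for computations fixed before the execution. Only the last one applies to balanced trees.

Our upper bounds use the potential function of \cite{ABP}. As in \cite{SLS}, a steal-back among $n$ helpers is credited with progress $1/n$, and a harmonic sum produces the factor $\lg P$. A similar logarithm arises when Cosson et al.~\cite{CMV} send robots to the least crowded parts of a tree. Taking the best of $d$ random choices is due to Azar et al.~\cite{ABKU}, and our balanced example is in the spirit of the Write-All lower bound of Kanellakis and Shvartsman \cite{KS}. Executions with many steals appear in \cite{LSS} and in a remark of \cite{SLS}, but there an adversary picks the victims. Here the victims are random, and the computation itself must cause the pile-up.

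Section~\ref{sec:model} fixes the model. Section~\ref{sec:upper} proves the upper bounds for the original algorithm and for hashing, and Section~\ref{sec:lower} proves the corresponding lower bounds. Section~\ref{sec:other} treats capping, arbitrary rules, and balanced trees. Section~\ref{sec:end} lists open questions.

\section{Localized Work Stealing and Its Rules}
\label{sec:model}

There are $P\ge2$ processors. Processor $i$ owns a dag $G_i$ of unit-time nodes, which is either empty or has one source and out-degree at most two. The dags are disjoint, and no edge joins two of them. The work $T_1$ is the total number of nodes. The span $T_\infty$ is the largest number of nodes on a path plus $\lceil\lg P\rceil$, the second term accounting for the tree that connects the sources in \cite{SLS}. In a \textit{tree computation}, every nonempty $G_i$ is a rooted tree. A serial task of size $L$ is a chain of $L$ nodes.

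A processor is \textit{busy} if it has an assigned node and \textit{free} otherwise. Initially each source is assigned to its owner, and all deques are empty. A timestep has two stages.
\begin{enumerate}
\item Every free processor makes a steal attempt, which \textit{targets} at most one processor. A targeted processor with a nonempty deque gives its top node to the lowest-numbered thief targeting it. The node is assigned to that thief.
\item Every processor that was busy at the start of the timestep executes its node. If this enables two children, it pushes the right child onto the bottom of its deque and is assigned the left child. If this enables one child, it is assigned that child. Otherwise it takes the bottom node of its deque, or becomes free if there is none.
\end{enumerate}
A node is enabled by its last executed predecessor, with ties broken in any fixed way.

The \textit{team} of $i$ in timestep $t$ consists of the processors that are assigned a node of $G_i$ at the start of $t$. We write $n_i^t$ for its size. Owner $i$ is \textit{live} if $n_i^t\ge1$, which holds exactly when $G_i$ is unfinished. Let $k^t$ be the number of live owners. A live owner that is free makes a steal-back, which targets a uniformly random member of its team. Every other free processor makes a general steal.

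\begin{definition}
A \textit{rule} directs each general steal to a live owner or declares it void. It may be randomized and centralized, and it may use the whole execution so far, including the edges leaving executed nodes. It sees nothing else of the computation. A general steal directed to $i$ targets a uniformly random member of the team of $i$. Given the rule's decisions, all targets are independent.
\end{definition}

In the following rules, the thieves decide independently.
\begin{itemize}
\item The \textit{uniform} rule picks $i$ with probability $n_i^t/P$. This amounts to picking a random processor, and so gives the original algorithm.
\item For $d\ge1$, the \textit{$d$-hashing} rule samples $d$ live owners uniformly and independently, and picks the first sample with the smallest team. The case $d=1$ is the hashing of \cite{SLS}.
\item The \textit{capping} rule acts like the uniform rule, but voids the attempt if $n_i^t>2P/k^t$.
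\end{itemize}
As in \cite{SLS}, the cost of maintaining the lists of teams is absorbed into the cost of an attempt. We take these lists and the count $k^t$ to be exact. Throughout, $d$ is fixed, and hidden constants may depend on it.

Let $T_P$ be the running time, $B$ the number of steal-backs, and $N=\sum_tg^t$ the number of general steals, where $g^t$ counts those in timestep $t$. Failed and void attempts are included. With $S=N+B$, we have
\begin{equation}\label{eq:time}
T_P=T_1/P+S/P.
\end{equation}
Given the past, all members of team $i$ have the same probability of being targeted in timestep $t$. We call it $p_i^t$, and set $p_i^t=0$ if $i$ is not live. We often estimate it using $1-(1-x)^g\ge\frac12\min\{1,gx\}$ for $x\in[0,1]$.

\section{Potential-Function Argument}
\label{sec:upper}

In this section, we bound the number of steal-backs in terms of the team sizes and then bound the team sizes. We begin by restating the argument of \cite{ABP} in the form that we need. A source has \textit{depth} $1$, and any other node has depth one more than the node that enabled it. A processor \textit{has} a node if the node is assigned to it or lies in its deque. Stopping times are always recognizable at the start of the timestep.

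\begin{lemma}\label{lem:pot}
Fix a set of owners and an integer $D$, and call a node of these owners \textit{shallow} if its depth is at most $D$. Suppose that at a stopping time $\sigma$, at most $s$ processors have shallow nodes and all these nodes have depth greater than $D-H$, where $s,H\ge1$. Let $p^t\ge0$ be determined by the past, with $p^t=0$ when no processor has a shallow node. If each processor with a shallow node is targeted in timestep $t$ with conditional probability at least $p^t$, then, given the past at $\sigma$,
\[\E\Big[\sum_{t\ge\sigma}p^t\Big]\le9(H+\lg s).\]
\end{lemma}

\begin{proof}
Give a shallow node of depth $\delta$ potential $9^{D-\delta}$ while it is assigned and $3\cdot9^{D-\delta}$ while it is in a deque. Let $\Phi^t$ be the total. Executing a node replaces its potential by at most $4/9$ of it, so no operation increases $\Phi^t$.

By induction on time, depths increase strictly from the top of a deque to the bottom, and the assigned node is at least as deep as the bottom node. Hence, if the top node has potential $3x$, the other nodes of the processor have total potential at most $x$. Stealing the top node removes $2x$. If the deque is empty, executing the assigned node removes at least $5/9$ of the processor's potential. In both cases, at least half of the potential of a targeted processor disappears.

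Thus $\Phi^{t+1}$ has conditional expectation at most $(1-p^t/2)\Phi^t$. Since $\Phi^t\ge1$ whenever $p^t>0$, Jensen's inequality shows that $\ln(1+\Phi^t)$ falls by at least $p^t/4$ in conditional expectation. This quantity is nonnegative, and at $\sigma$ it is at most $\ln(1+4s9^{H-1})\le\ln(s9^H)$. Summing over $t$ gives the bound. \qed
\end{proof}

Taking $s=P$, and $D=H$ equal to the largest number of nodes on a path, we obtain for every rule, owner $i$, and stopping time $\sigma$ that
\begin{equation}\label{eq:progress}
\E\Big[\sum_{t\ge\sigma}p_i^t\ \Big|\ \text{the past at }\sigma\Big]\le9T_\infty.
\end{equation}

\begin{definition}
The \textit{pile-up} of an execution is $\Pi=\sum_i\max_tn_i^t$.
\end{definition}

\begin{lemma}\label{lem:back}
Under every rule, $\E[B]\le9T_\infty\E[\Pi]$ and $\E[B]\le3\sqrt{PT_1T_\infty}$.
\end{lemma}

\begin{proof}
If $i$ steals back in timestep $t$, then $n_i^tp_i^t\ge1$. Let $\sigma_{i,a}$ be the first timestep with $n_i^t\ge a$, or $\infty$ if there is none. Then
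\[B\le\sum_{i,t}n_i^tp_i^t\le\sum_i\sum_{a\ge1}\ \sum_{t\ge\sigma_{i,a}}p_i^t.\]
By \eqref{eq:progress}, the innermost sum has expectation at most $9T_\infty\Pr[\max_tn_i^t\ge a]$, which proves the first bound.

We also have $B\le\sum_{i,t}\sqrt{n_i^tp_i^t}$. Each member of a team executes one node per timestep, so $\sum_{i,t}n_i^t=T_1$. By \eqref{eq:progress}, $\E[\sum_{i,t}p_i^t]\le9PT_\infty$. The Cauchy--Schwarz inequality gives the second bound. \qed
\end{proof}

We express the running times in terms of the \textit{slackness} $\rho=1+T_1/(PT_\infty)$.

\begin{theorem}\label{thm:uniform}
Under the uniform rule, $\E[N]\le18PT_\infty$ and
\[\E[T_P]\le T_1/P+O\big(T_\infty\min\{\sqrt\rho,\ P,\ T_\infty\}\big).\]
\end{theorem}

\begin{proof}
Every busy processor is targeted with probability at least $g^t/(2P)$, so Lemma~\ref{lem:pot}, applied to all owners together, bounds $\E[N]$. Clearly $\Pi\le P^2$. Also $\Pi\le P+N$, because each member of a team other than the owner arrived by a general steal. Now apply Lemma~\ref{lem:back} and \eqref{eq:time}. \qed
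\end{proof}

Under hashing and capping, a member of a large team is rarely targeted, so even the general steals need a new bound.

\begin{lemma}\label{lem:general}
Under $d$-hashing and under capping, $\E[N]=O(PT_\infty\lg P)$.
\end{lemma}

\begin{proof}
Call a live team \textit{small} if $n_i^t\le2P/k^t$. At least half of the live teams are small. Under capping, each small team has $p_i^t\ge g^t/(2P)$.

Under $d$-hashing, let $q_i$ be the probability that a thief picks $i$. Then $q_i\le d/k^t$. The $q_i$ of the small teams sum to at least $1/2$, since the chosen team is small whenever the first sample is. A small team has
\[p_i^t\ge\frac12\min\Big\{1,\frac{g^tq_ik^t}{2P}\Big\}\ge\frac{g^tq_ik^t}{4dP}.\]

Under both rules, therefore, $\sum_ip_i^t=\Omega(g^tk^t/P)$. The timesteps with $2^j\le k^t<2^{j+1}$ form an interval. Applying \eqref{eq:progress} to the owners that are live at its start, we see that the sum of all $p_i^t$ over this interval has expectation at most $2^{j+1}\cdot9T_\infty$. So the interval contains $O(PT_\infty)$ general steals in expectation. There are at most $1+\lg P$ such intervals. \qed
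\end{proof}

\begin{lemma}\label{lem:peak}
Let $\mu\ge1$, and let $N_\mu$ count the general steals directed to a team that has more than $\mu P/k^t$ members at the time. Under every rule, $\Pi\le N_\mu+O(\mu P\lg P)$.
\end{lemma}

\begin{proof}
For nonempty $G_i$, let $\kappa_i$ be the value of $k^t$ in the last timestep in which $i$ is live. The $j$th last owner to finish has $\kappa_i\ge j$, so $\sum_i1/\kappa_i=O(\lg P)$.

Given a timestep $u>1$ in which $i$ is live, let $t<u$ be the last timestep with $n_i^t\le\mu P/k^t$. It exists because $n_i^1=1$. Each member gives away at most one node per timestep, so $n_i^{t+1}\le2\mu P/\kappa_i$. Every later arrival before $u$, other than the owner, comes from a steal counted in $N_\mu$. Hence $n_i^u$ is at most $2\mu P/\kappa_i+1$ plus the number of these steals directed to $i$. Summing over $i$ completes the proof. \qed
\end{proof}

\begin{theorem}\label{thm:hash}
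Under $d$-hashing,
\[\E[T_P]\le T_1/P+O\big(T_\infty\min\{\sqrt\rho+\lg P,\ P,\ T_\infty^{1/(d+1)}\lg P\}\big).\]
\end{theorem}

\begin{proof}
Fewer than $k^t/\mu$ teams have more than $\mu P/k^t$ members, and a thief picks one of them only if all $d$ samples are among them. So $\E[N_\mu]\le\mu^{-d}\E[N]$. With $\mu=T_\infty^{1/(d+1)}$, Lemmas~\ref{lem:general} and~\ref{lem:peak} give $\E[\Pi]=O(PT_\infty^{1/(d+1)}\lg P)$. Since also $\Pi\le P^2$, the theorem follows from Lemmas~\ref{lem:back} and~\ref{lem:general} and \eqref{eq:time}. \qed
\end{proof}

\section{Trap Argument}
\label{sec:lower}

In this section, we construct trees on which pile-up occurs and is costly. The idea is to let an owner run out of work while $m$ helpers each have $h$ trivial nodes on top of their deques. Since steal-backs are spread evenly over the helpers, the owner removes a constant fraction of these $mh$ nodes before it reaches anything substantial.

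Fix an integer $h\ge2$. A \textit{fuse} of length $r$ is a path of $r$ nodes, each having a leaf, called a \textit{decoy}, as its right child. The left child of each path node is the next path node, and the left child of the last is the root of a subtree attached to the fuse.

\begin{definition}
A \textit{trap} of length $w>h$ is a fuse of length $h$ with an attached \textit{core}, a binary tree of minimum height with $w-h$ nodes. The trap \textit{starts} in the timestep $s$ in which its root is executed, and the processor that executes the root is its \textit{holder}. It \textit{expires} at $s+w$. It is \textit{active} in timestep $t$ if $s\le t<s+w$ and it has had fewer than $h$ hits before $t$, where a \textit{hit} is a timestep in which it is active and its holder is targeted. The $h$th hit \textit{breaks} the trap.
\end{definition}

A trap has $w+h$ nodes and height $O(h+\lg w)$. The traps in our trees are disjoint subtrees, and we use two facts about them.
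\begin{enumerate}[(F1)]
\item While a trap is active, its holder executes its path and its core, and no node of the trap other than a decoy is stolen. This is because all $h$ decoys are pushed before any node of the core. In particular, active traps have distinct holders, and distinct hits come from distinct steal attempts.
\item A trap that starts at $s$ is finished before timestep $s+w+h$, whether or not it breaks. This is because one of its nodes is executed in every timestep until it is finished.
\end{enumerate}

An execution is \textit{fair} to a tree if the following holds for all traps $x,y$ of the tree and every interval of timesteps throughout which both are active: if $y$ is hit at least $h/2$ times in the interval, then $x$ is hit at least $h/8$ times in it.

\begin{lemma}\label{lem:fair}
Under every rule, the execution is fair to a given tree $G_i$ with at most $h$ traps with probability at least $1-2h^3e^{-h/48}$.
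\end{lemma}

\begin{proof}
Fix $x\ne y$, and list the timesteps in which both are active and exactly one is hit. There are at most $2h$. The holders belong to the same team, so in each listed timestep the two outcomes are equally likely given the past. The outcomes are thus an initial part of $2h$ independent fair coin tosses.

An interval that violates fairness contains more than $3h/8$ outcomes $y$ and fewer than $h/8$ outcomes $x$. Then, among some $\lceil3h/8\rceil$ consecutive tosses, less than a third are $x$. By Hoeffding's inequality, this has probability at most $e^{-h/48}$ for each starting position. Take a union bound over the positions and the pairs. \qed
\end{proof}

\begin{lemma}\label{lem:pay}
Suppose that the execution is fair to the tree $G_i$, and that a set $\mathcal L$ of its traps and timesteps $\sigma\le\tau$ satisfy the following conditions.
\begin{enumerate}[(i)]
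\item Each trap in $\mathcal L$ starts by $\sigma$, has fewer than $h/2$ hits before $\sigma$, and has a holder other than $i$.
\item All nodes of $G_i$ outside these traps are executed before $\tau$.
\item No trap in $\mathcal L$ expires before $\tau+h|\mathcal L|$.
\end{enumerate}
Then at least $h|\mathcal L|/8$ steal attempts target the team of $i$.
\end{lemma}

\begin{proof}
Suppose that a trap in $\mathcal L$ breaks before $\tau+h|\mathcal L|$, and let $t$ be the first timestep in which one does. All traps in $\mathcal L$ are active throughout $[\sigma,t]$, and one of them is hit more than $h/2$ times in this interval. By fairness, each is hit at least $h/8$ times.

Otherwise, all traps in $\mathcal L$ are active during the $h|\mathcal L|$ timesteps beginning with $\tau$. In these timesteps $i$ is live, and by (F1) it can execute only stolen decoys. So it steals back in at least every second timestep. \qed
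\end{proof}

We now treat the uniform rule and hashing together, writing $d=0$ for the uniform rule.

\begin{theorem}\label{thm:lower}
Fix $d\ge0$. Let $h\ge2\lg P$ be an integer, and let
\[1\le m\le\min\{P,\ (h/\lg h)^{1/(d+1)}\}.\]
There is a tree computation with $T_\infty=\Theta(h)$ and $T_1=\Theta(Pm^2h)$ on which the uniform rule (if $d=0$) or $d$-hashing (if $d\ge1$) has
\[\E[T_P]\ge T_1/P+\Omega(mh)=T_1/P+\Omega(T_\infty\sqrt\rho).\]
\end{theorem}

\begin{proof}
Let $c>0$ be a sufficiently small constant depending on $d$. The constants in the $O(c)$ terms below do not depend on $c$. If $m<2/c^2$, give each of $\lfloor P/2\rfloor$ processors a chain of $h$ nodes, so that the overhead is at least $h/2$. Otherwise, replace $m$ by the largest power of two that is at most $cm$. We then have
\[1/c\le m\le cP\qquad\text{and}\qquad m^{d+1}\lg m\le ch.\]

\smallskip\noindent\textit{The computation.}
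Let $K=\lfloor P/1000\rfloor$ and $W=mh$. Each processor $i\le K$ owns an \textit{outer fuse} of length $r_i$, chosen uniformly from $\{1,\dots,2h\}$. Attached to it is a complete binary tree whose $2m$ leaves are the roots of traps. The $m$ left traps are \textit{short}, of length $W$. Each of the $m$ right traps is \textit{long}, of length $4W$, with probability $1/10$, and short otherwise. All choices are independent, and the other processors own nothing.

Each tree has between $2mW$ and $6mW$ nodes and height $\Theta(h)$, so the work and span are as stated. It suffices to show that $\E[S]=\Omega(PW)$ on average over these choices. We may assume that $\E[S]\le PW$. Then $\E[T_P]\le0.006\,mW+W$, and hence
\begin{equation}\label{eq:horizon}
\Pr[T_P\ge mW]\le0.01.
\end{equation}

Owner $i$ \textit{opens} at timestep $o_i$ if $o_i\le mW$ and the last decoy of its outer fuse is stolen in timestep $o_i-1$. In the timesteps $t\le mW$ before it opens, it is \textit{closed}. A closed owner loses only outer decoys, and it needs more than $mW$ timesteps to get through its left traps alone. So it is busy, and its right traps start after $o_i$. If $T_P<mW$, all $K$ owners open. Let $e_i$ be the timestep in which the last trap of $i$ starts, and let $I_i=[o_i,e_i]$, which we take to be empty if $i$ does not open. We will show that $I_i$ is often shorter than $W$.

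\smallskip\noindent\textit{Few hits occur during $I_i$.}
Let $Z_i=\sum_{t\in I_i}p_i^t$. At $o_i$, only the owner and the thief of the last outer decoy have nodes of $G_i$, and these nodes have depth greater than $r_i$. The roots of the traps have depth $r_i+\lg m+2$. Lemma~\ref{lem:pot}, with this depth as $D$, gives $\E[Z_i]=O(\lg m)$.

Call $i$ \textit{calm} if, for each of its traps, there are fewer than $h/2$ timesteps in $I_i$ in which the holder is targeted while assigned a node of that trap. For each trap, the number of such timesteps has expectation at most $\E[Z_i]$. By Markov's inequality and a union bound, $i$ fails to be calm with probability $O(m\lg m/h)=O(c)$.

If $i$ is calm, no node of a core is stolen up to $e_i$, and so $n_i^t\le4m$ throughout $I_i$. Indeed, a member that has not just stolen a decoy is assigned either a node of a trap that it holds or an ancestor of an unstarted trap. Different members correspond to different traps, so there are at most $2m$ such members in each timestep. Each of them gives away at most one decoy per timestep.

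\smallskip\noindent\textit{Few steals occur while many owners are open.}
Call $i$ \textit{open} in timestep $t$ if $t\in I_i$ and $n_i^t\le4m$. Call $t$ \textit{crowded} if the number $A$ of open owners exceeds $K/(100m)$. We claim that in a crowded timestep,
\begin{equation}\label{eq:crowded}
\sum_{i\text{ open}}p_i^t=\Omega(g^t/m^{d+1}).
\end{equation}
For $d=0$, this follows from $p_i^t\ge g^t/(2P)$. For $d\ge1$, let $q_i$ be the probability that a thief picks $i$, and put $q_i'=q_ik^t/K$. Then $q_i'\le q_i$ and $q_i'\le d/K$. A thief picks an open owner whenever all its samples are open, so
\[\sum_{i\text{ open}}q_i'\ge\frac{k^t}{K}\Big(\frac{A}{k^t}\Big)^d\ge\Big(\frac AK\Big)^d\ge(100m)^{-d}.\]
Since $g^tq_i'\le dP/K\le4m$, each open owner has $p_i^t\ge g^tq_i'/(8m)$. This proves \eqref{eq:crowded}. Summing over $t$, we obtain
\begin{equation}\label{eq:few}
\E\Big[\sum_{t\text{ crowded}}g^t\Big]=O\Big(m^{d+1}\sum_i\E[Z_i]\Big)=O(cKh).
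\end{equation}

\smallskip\noindent\textit{Few owners open at a bad time.}
A closed owner pushes its outer decoys in timesteps $1,\dots,r_i$ and loses at most one per timestep, beginning with timestep $2$. It therefore has an outer decoy on top of its deque in every timestep after the first. Since our rules look only at team sizes, its effect on the other processors is the same for all values of $r_i$ under which it is still closed.

Now condition on all targets chosen up to and including timestep $t<mW$, and on the identities and trees of the owners that have opened by $t$. This determines $g^t$ and whether $t$ is crowded. By the previous paragraph, the lengths $r_i$ of the closed owners remain independent, and each is uniform on the values that exceed the number of decoys lost before $t$.

Call $i$ \textit{early} if $r_i\le h$. A closed owner that is targeted in timestep $t$ is early and opens at $t+1$ with conditional probability at most $1/h$, and at most $g^t$ closed owners are targeted. By \eqref{eq:few}, the expected number of early owners that open just after a crowded timestep is $O(cK)$. By the conditional independence, two given owners are early and open simultaneously with probability at most $1/h$. Hence a given owner is early and opens together with more than $K/(100m)$ other early owners with probability at most $100m/h=O(c)$. Call an early owner \textit{unlucky} if it opens in either of these two ways. The expected number of unlucky owners is $O(cK)$.

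\smallskip\noindent\textit{Many intervals are short.}
Call the timesteps $W,2W,\dots,mW$ \textit{checkpoints}. Consider the owners that are calm, early, and not unlucky, and whose intervals contain a given checkpoint. Let $i$ be one that opens last. Each of the others is open at $o_i-1$ or opens at $o_i$, so there are at most $1+K/(50m)$ such owners. Over all checkpoints, there are at most $m+K/50$.

Choose $i\le K$ uniformly at random. It is early with probability $1/2$. By the last count and \eqref{eq:horizon}, with probability at least $0.47-O(c)$ we have that $T_P<mW$, that $i$ is calm, and that $I_i$ contains no checkpoint. In this case $i$ opens and $e_i<o_i+W$.

We discard three more events. The execution is unfair to $G_i$ with probability at most $0.01$, by Lemma~\ref{lem:fair}. The tree has fewer than $m/20$ long traps with probability at most $0.01$, by Chebyshev's inequality. Finally, the probability that processor $i$ starts one of its own right traps and the first such trap is long is at most $0.1$, because the length of a trap has no effect before it starts. An event of probability at least $1/4$ remains.

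\smallskip\noindent\textit{Counting the steals.}
On this event, processor $i$ holds no long trap of $G_i$. Indeed, if it starts one of its right traps, the first is short and stays active through $e_i$, by which time all traps have started. We apply Lemma~\ref{lem:pay} to the set $\mathcal L$ of long traps, with $\sigma=e_i$ and $\tau=o_i+3W$. Condition (i) holds because $i$ is calm. Condition (ii) follows from (F2), since $e_i+W+h\le\tau$. Condition (iii) holds because the long traps expire after $o_i+4W\ge\tau+h|\mathcal L|$. So at least $mh/160$ attempts target the team of $i$. Summing over the owners gives $\E[S]\ge Kmh/640=\Omega(PW)$. \qed
\end{proof}

For the uniform rule, Theorem~\ref{thm:lower} matches Theorem~\ref{thm:uniform} up to a constant factor for every admissible $m$. For hashing, it matches Theorem~\ref{thm:hash} for every admissible $m\ge\lg P$. Taking $m$ as large as possible gives the worst case for a given span.

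\begin{corollary}\label{cor:worst}
Fix $d\ge0$, and let $h\ge2\lg P$. Over computations of span $\Theta(h)$, and also over tree computations of span $\Theta(h)$, the worst-case overhead of the uniform rule ($d=0$) or of $d$-hashing ($d\ge1$) is
\[\Omega\big(h\min\{P,(h/\lg h)^{1/(d+1)}\}\big)\quad\text{and}\quad O\big(h\min\{P,h^{1/(d+1)}\lg P\}\big).\]
It is $\Theta(hP)$ when $h/\lg h\ge P^{d+1}$.
\end{corollary}

\section{Other Strategies}
\label{sec:other}

No fixed number of random choices yields overhead $O(T_\infty\lg P)$ on all trees. In this section, we show that capping does, and that no rule does better when the span is at least a fixed positive power of $P$. We then show that both remedies for pile-up have a price on balanced trees.

\subsection*{Capping}

Capping keeps every team within a constant factor of the size $P/k^t$ or below it. This can replace the even distribution assumption of \cite{SLS}.

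\begin{theorem}\label{thm:cap}
Under capping, $\E[T_P]\le T_1/P+O(T_\infty\lg P)$.
\end{theorem}

\begin{proof}
We have $N_2=0$, so Lemma~\ref{lem:peak} gives $\Pi=O(P\lg P)$. Lemmas~\ref{lem:back} and~\ref{lem:general} then give $\E[S]=O(PT_\infty\lg P)$. \qed
\end{proof}

\subsection*{Arbitrary Rules}

A rule that keeps most processors busy must send many helpers to some owners in a short time. It cannot know whether these owners are about to run out of work. The next theorem turns this into a lower bound.

\begin{theorem}\label{thm:all}
Let $h\ge2\lg P$ be an integer. For every rule, even one that depends on $P$ and $h$, there is a tree computation with $T_\infty=\Theta(h)$ and
\[\E[T_P]\ge T_1/P+\Omega(h\lg\min\{P,h\}).\]
The hidden constants are absolute.
\end{theorem}

\begin{proof}
Let $J=\lfloor\lg\min\{P,h\}\rfloor-1$. If $J<100$, the chains from the proof of Theorem~\ref{thm:lower} suffice. Otherwise, let $X=2^{J+1}h$ and $W=JX$. For $1\le\ell\le J$, \textit{level} $\ell$ consists of $2^\ell$ traps of length $W+\ell X$.

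The tree $\mathcal T_\ell$ is a path of right children that ends in a leaf. The left children of the other path nodes are, in order, the roots of the traps of levels $1,\dots,\ell$. This tree has fewer than $h$ traps, height $\Theta(h)$, and at most $6\cdot2^\ell W$ nodes. Each of $K=\lfloor P/100\rfloor$ processors independently receives $\mathcal T_\ell$ with probability $2^{-\ell}$ for $\ell<J$, and $\mathcal T_J$ with probability $2^{1-J}$. The other processors own nothing. The expected size of a tree is at most $6(J+1)W$. Since $W\ge hJ$, we may assume that the overhead is at most $W$ for every assignment of these trees.

Fix an owner $i$. Consider executions $\mathcal E_1,\dots,\mathcal E_J$ that share the trees of the other owners and all random bits, and in which $i$ owns $\mathcal T_1,\dots,\mathcal T_J$, respectively. Let $C_\ell$ be the number of attempts that target the team of $i$ in $\mathcal E_\ell$. Let $s_\ell$ be the timestep of $\mathcal E_J$ in which the path node following level $\ell$ is executed, with $s_0=1$. The traps of level $\ell$ start strictly between $s_{\ell-1}$ and $s_\ell$. The rule cannot see whether an unexecuted node is a leaf, so $\mathcal E_\ell$ and $\mathcal E_J$ agree before $s_\ell$.

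Call $\ell\in\{2,\dots,J-1\}$ \textit{rushed} if $s_{\ell+1}-s_{\ell-2}<W$. In $\mathcal E_J$, these differences sum to at most $3T_P$, and
\[\E[T_P]\le\frac{6(J+1)WK+6\cdot2^JW}{P}+W\le\frac{JW}{9}.\]
So the expected number of rushed levels is at least $J-2-J/3\ge J/2$.

We claim that if $\ell$ is rushed and both $\mathcal E_\ell$ and $\mathcal E_{\ell+1}$ are fair to the tree of $i$, then
\begin{equation}\label{eq:rushed}
C_\ell+C_{\ell+1}\ge2^\ell h/16.
\end{equation}
Since $\ell$ is rushed, no trap of levels $\ell-1$, $\ell$, or $\ell+1$ expires by $s_{\ell+1}$. We distinguish two cases in $\mathcal E_{\ell+1}$.

Suppose first that some trap $y$ of level $\ell$ or $\ell+1$ has at least $h/2$ hits before $s_{\ell+1}$. Each trap of level $\ell-1$ started before $y$. It either breaks or stays active from the start of $y$ through the $\lceil h/2\rceil$th hit on $y$. In either case it is hit at least $h/8$ times. Thus $C_{\ell+1}\ge2^{\ell-1}h/8$.

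Otherwise, all traps of levels $\ell$ and $\ell+1$ are active at $s_{\ell+1}$, so processor $i$ holds at most one of them. Choose $\lambda\in\{\ell,\ell+1\}$ such that it holds no trap of level $\lambda$. We apply Lemma~\ref{lem:pay} in $\mathcal E_\lambda$ to the traps of level $\lambda$, with
\[\sigma=s_\lambda\qquad\text{and}\qquad\tau=s_{\lambda-1}+W+(\lambda-1)X+h.\]
We have $\sigma<\tau$ because $\ell$ is rushed, and condition (i) holds by the assumption of this case. Condition (ii) holds because the path ends at $\sigma$ and the lower levels finish before $\tau$ by (F2). Condition (iii) holds because the traps of level $\lambda$ expire after $\tau+X-h\ge\tau+2^\lambda h$. Hence $C_\lambda\ge2^\lambda h/8$, and \eqref{eq:rushed} follows.

By Lemma~\ref{lem:fair}, each execution is unfair to the tree of $i$ with probability at most $1/8$. Dividing \eqref{eq:rushed} by $2^\ell$, summing over $\ell$, and taking expectations, we get
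\[3\sum_{\ell=1}^J2^{-\ell}\,\E[C_\ell]\ge\frac h{16}\Big(\frac J2-\frac J4\Big).\]
When $i$ receives its random tree, the expected number of attempts that target its team is at least $\sum_\ell2^{-\ell}\E[C_\ell]=\Omega(hJ)$. Summing over the $K$ owners gives $\E[S]=\Omega(PhJ)$ on average over the trees, and therefore for some fixed choice of them. \qed
\end{proof}

\begin{remark}
Theorem~\ref{thm:all} concerns the choice of an owner. It uses the facts that a steal takes one node and that victims are uniform within a team. It does not apply to the mugging variant of \cite{SLS}, in which a steal-back takes a whole deque.
\end{remark}

\subsection*{Balanced Trees}

Hashing and capping limit the attention that any one owner receives. This is harmful when most live owners have little or nothing to give away.

\begin{theorem}\label{thm:balanced}
Fix $d\ge1$. For all sufficiently large $P$, there is a computation consisting of complete binary trees of serial tasks, all of the same size, on which the expected running time is $O(\lg P)$ under the uniform rule and $\Omega(\lg^2P/\lg\lg P)$ under $d$-hashing and under capping.
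\end{theorem}

\begin{proof}
Let the task size $L$ be the least power of two that is at least $\lg P$, and let $J=\lfloor\lg(P/2)/(6\lg L)\rfloor\le L$. For $0\le j\le J$, \textit{class} $j$ has $k_j=\lfloor P/(2L^{6j})\rfloor\ge P/(4L^{6j})$ owners. An owner of class $0$ has one task, an owner of class $j\ge1$ has $L^{6j-1}$ tasks, and the other processors own nothing. Then $T_1\le2PL$ and $T_\infty=O(L)$.

Only the owners of classes $j\ge1$ ever steal back, and there are at most $P/2$ of them. So $B\le PT_P/2$, and \eqref{eq:time} gives $T_P\le2(T_1+N)/P$. Under the uniform rule, Theorem~\ref{thm:uniform} yields $\E[T_P]=O(L)$.

Under $d$-hashing, a thief picks any given owner with probability at most $d/k^t$. The same is true of capping with $d=2$, and we use nothing else about the rules. Let $F_j$ be the event that at least $k_j/2$ owners of class $j$ are live in timestep $(j+1)L$. The event $F_0$ is certain.

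Fix an owner of class $j\ge1$. Let $Y$ count the general steals directed to it in timesteps $t\le jL$ with $k^t\ge k_{j-1}/2$. Then
\[\E[Y]\le jL\cdot P\cdot\frac{2d}{k_{j-1}}\le8djL^{6j-5}.\]
If $F_{j-1}$ holds, at most $1+Y$ processors work for this owner during the first $jL$ timesteps, and each starts at most $j$ tasks. Since $\E[j(1+Y)]\le9dL^{6j-3}$, the probability that $F_{j-1}$ holds and all tasks of this owner start by timestep $jL$ is at most $9d/L^2$.

An owner with a task that starts later is live in timestep $(j+1)L$. By Markov's inequality, the probability that $F_{j-1}$ holds and $F_j$ fails is at most $18d/L^2$. Hence $\Pr[F_J]\ge1-18d/L\ge1/2$. On $F_J$, we have $T_P\ge(J+1)L=\Omega(\lg^2P/\lg\lg P)$. \qed
\end{proof}

\section{Conclusion and Future Work}
\label{sec:end}

When processors own independent dags, the choice of whom to help decides the worst-case cost of localized work stealing. Random victims, and any fixed number of random owners, can exceed the overhead of ordinary work stealing by a polynomial factor. A cap reduces this factor to $O(\lg P)$, which no rule improves when $T_\infty\ge P^{\Omega(1)}$. Three questions remain.

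\begin{itemize}
\item Can the logarithmic gaps in Corollary~\ref{cor:worst} be closed? Can the gap between Theorems~\ref{thm:cap} and~\ref{thm:all} be closed when $T_\infty=P^{o(1)}$?
\item The uniform rule always has expected running time $O(T_1/P+T_\infty)$, and capping always has overhead $O(T_\infty\lg P)$. Neither rule has both properties. Does some rule have both?
\item Which of the upper bounds survive when the work of one owner may depend on the work of another?
\end{itemize}

\end{document}
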